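# Ranking Items from Few Ratings per User: The Cost of Limited Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Villemaud, Sankagiri and Grossglauser, a user likes exactly those items whose latent score exceeds a latent personal threshold. Ranking $n$ items with constant Spearman footrule error then takes $\Theta(n^2)$ users, if each user can be asked about any number of items. We determine the number of users, with its leading constant, when each user rates at most $k\ge2$ items. We assume noiseless ratings, users who do not return, and *iid* scores and thresholds with fixed, continuous, positive densities. For an expected error $F$ between a positive constant and $n^{1-\Omega(1)}$, the answer is
$$(1+o(1))\,\chi n^2\,\frac{\lambda}{1-e^{-\lambda F}},\qquad \lambda=2^{2-k}\ln(n/F),$$
where $\chi$ is the quadratic divergence between the two densities. For constant error and fixed $k$, the quadratic bound therefore rises to $\Theta(n^2\log n)$. For constant error, $O(n^2)$ users suffice if and only if $k\ge\log_2\ln n-O(1)$. We also find the exact asymptotics when the items shown to a user cannot depend on that user's answers, and when they cannot depend on any answers. The condition on $k$ then becomes $k=\Omega(\log n)$ and $k=\Omega(n)$, respectively.

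## 1 Introduction

A platform that ranks items from ratings may have many users, but it gets little of each user's time. A visitor answers a few questions and leaves, however large the catalogue is. This paper asks: how many users does a fine ranking take when each of them rates only $k$ items?

We work in the model of Villemaud et al. (2025). Items have unknown scores, users have unknown thresholds, and a rating tells whether a score is above a threshold. They show that $m$ users leave an expected footrule uncertainty of about $2\chi n^2/m$ when $m$ is a superlinear power of $n$. Here $\chi$ measures the mismatch between scores and thresholds. Their algorithm, threshold binary search (TBS), extracts everything that each user knows. To do so, it asks the first user about all $n$ items and a typical later user about roughly $\log_2 n$ items. This leaves open how few ratings per user are enough, and how much the lower bound grows below that number.

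Theorem 1 answers both questions, for all $2\le k\le n$ and all target errors between a positive constant and $n^{1-\Omega(1)}$. It assumes noiseless ratings, users who do not return, and *iid* scores and thresholds with continuous positive densities. For constant error, the $\log_2 n$ ratings of TBS can be cut to $\log_2\ln n$ while keeping $O(n^2)$ users, and this is optimal up to an additive constant. For fixed $k$, the number of users is asymptotically $2^{2-k}\chi n^2\ln n$, and with only $O(n^2)$ users the error is at least $n^{1-o(1)}$.

The lower bound does not come from a shortage of suitable thresholds. It comes from the cost of finding out which pairs of items are nearly tied. It holds for all algorithms, including those that guess the order of two items from rating frequencies. A scheduling algorithm matches it without knowing the densities.

We also solve two less adaptive versions of the problem. Under the same assumptions, and for constant error, the results are as follows.

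| The next item may depend on | Users needed for fixed $k\ge 2$ | $O(n^2)$ users suffice iff |
|---|---|---|
| all earlier answers | $\sim\chi n^2\ln n/2^{k-2}$ | $k\ge\log_2\ln n-O(1)$ |
| answers of earlier users | $\sim\chi n^2\ln n/\lfloor k/2\rfloor$ | $k=\Omega(\log n)$ |
| no answers | $\Theta(n^4)$ | $k=\Omega(n)$ |

**Structure of the paper.** Section 2 sets up the problem. Section 3 states the theorems and derives the main lower bound, and Section 4 gives the matching algorithm. Section 5 covers related work and limitations. Appendices A and B prove the lemmas, and Appendix C treats non-adaptive algorithms.

## 2 Model and Problem

### 2.1 Model and Definitions

The scores $X_1,\dots,X_n$ are *iid* with density $f_X$. Independently, the thresholds $Y_1,Y_2,\dots$ are *iid* with density $f_Y$. Both densities are fixed, continuous and strictly positive on $[0,1]$. User $u$ gives item $i$ the rating $\mathbb 1(X_i>Y_u)$. Users come one at a time and do not return. The quadratic divergence is
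$$\chi\triangleq\mathbb E\left[\frac{f_X(Y_1)^2}{f_Y(Y_1)^2}\right]\ge1 .$$

As Villemaud et al. observe, applying the distribution function of $Y_1$ to all scores and thresholds changes no rating. We may therefore assume that the thresholds are uniform and that the scores have a continuous positive density $f$, with $\chi=\int_0^1f^2$.

**Definition 1 (Designs).** Consider a possibly randomized algorithm that asks each user about at most $k$ items.

- In the **interactive** design, each query may depend on all earlier answers.
- In the **slate** design, the items shown to a user may depend only on the answers of earlier users.
- In the **passive** design, all queries are chosen before any answer is seen.

**Definition 2 (User complexity).** Let $\sigma^*(i)$ be the true rank of item $i$, and let $\hat\sigma$ be the order returned. The **error** is the expectation of $\mathrm{SF}(\hat\sigma,\sigma^*)\triangleq\sum_i|\hat\sigma(i)-\sigma^*(i)|$. For a given design, $M(n,k,F)$ is the least $m$ such that some algorithm with $m$ users has error at most $F$.

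Villemaud et al. measure a certified partial order by its footrule diameter, the MSF. Every order compatible with it is within that distance of $\sigma^*$, so our lower bounds also apply to the expected MSF.

The parameters $k$ and $F$ may depend on $n$. We assume that, for some fixed $c\in(0,1)$,
$$2\le k\le n,\qquad c\le F\le n^{1-c}.\tag{1}$$
Limits are taken as $n\to\infty$. Implied constants may depend on $c$ and the densities.

### 2.2 The Cost of Limited Attention

The **capacity** of a user is
$$L\triangleq2^{k-2}\ \text{ (interactive)},\qquad L\triangleq\lfloor k/2\rfloor\ \text{ (slate)}.$$
It will turn out to be the number of well-separated pairs that one user can try to order. We write $\ell\triangleq\ln n$ and
$$T\triangleq\frac{n^2}{F},\quad \lambda\triangleq\frac{\ln(n/F)}{L},\quad m_0\triangleq\chi n^2\lambda,\quad m^*\triangleq\frac{m_0}{1-e^{-\lambda F}},\quad g(y)\triangleq m^*-ym_0 .$$
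We will use the bounds $m^*\ge\max(m_0,T)$, $T\ge n^{1+c}$ and $Lm_0\ge cn^2\ell$, and the identity
$$\chi n^2\int_0^1\frac{dy}{g(y)}=\frac1\lambda\ln\frac{m^*}{m^*-m_0}=F.\tag{2}$$

Here is the intuition, on which the proofs do not rely. After $t\gg n$ attempts to order each pair, about $\chi n^2/t$ pairs remain unordered. Summing from $t=n$ to $t=T$ gives $\chi n^2\ln(n/F)$ attempts, which occupy $m_0$ users. The few hardest pairs cannot be recognized in advance, so they surface at times spread uniformly over $[0,m_0]$. One that surfaces at time $ym_0$ can be shown to at most $m-ym_0$ further users. By (2), the error equals $F$ when $m=m^*$.

## 3 Optimal Number of Users

### 3.1 Main Theorems

**Theorem 1.** *In the model of Section 2.1, assume (1). For the interactive and slate designs, with their respective capacities,*
$$M(n,k,F)\sim m^*=\chi n^2\,\frac{\lambda}{1-e^{-\lambda F}} .$$

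**Theorem 2.** *Under the same assumptions, the passive design has*
$$M(n,k,F)\sim\frac{\chi n^2}{F}\cdot\frac{n(n-1)}{k(k-1)} .$$

**Interpretation of the theorems.** For $k=n$, all three designs need about $\chi n^2/F$ users. This agrees with the MSF of $2\chi n^2/m$, because a guess on an unordered pair is right half of the time.

In Theorem 1, the cap multiplies this number by $\theta/(1-e^{-\theta})$, where $\theta=\lambda F$. The factor lies between $\max(1,\theta)$ and $1+\theta$. For constant $F$, it is bounded exactly when $L=\Omega(\ln n)$, which gives the first two rows of the table in Section 1. It tends to one exactly when $L/\ln n\to\infty$.

For fixed $k$, the error undergoes a sharp transition.

**Corollary 1.** *Fix $k\ge2$ and $a>0$, and let $m\sim a\chi n^2\ln n/L$. In the interactive and slate designs, the optimal error with $m$ users is $n^{1-a+o(1)}$ if $a<1$, and tends to zero if $a>1$.*

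*Proof.* Theorem 1 gives $M(n,k,n^\beta)\sim(1-\beta)\chi n^2\ln n/L$ for each $\beta\in(0,1)$. It also gives $M(n,k,F)\sim\chi n^2\ln n/L$ for each fixed $F>0$. The claim follows because the optimal error is nonincreasing in $m$. ∎

**Influence of the distributions.** Without a cap, doubling $\chi$ doubles the error. For fixed $k$, it halves $a$, so below the transition the mismatch changes the exponent of the error.

### 3.2 Proof of the Lower Bound

We derive the lower bound of Theorem 1 from five lemmas, proved in Appendix A. Fix an algorithm with $m$ users. By fixing its random seed and adding unused queries, we may assume that it is deterministic and asks each user about exactly $k$ distinct items. Its strategy for user $u$ is then a decision tree determined by the earlier answers. All error terms below are uniform over algorithms.

**Twins.** Divide $[0,1]$ into cells of length $h\triangleq1/\lceil n\ell\rceil$. A pair $e=(i,j)$, with $i<j$, is a **twin pair** if some cell contains $X_i$, $X_j$ and no other score. For $y,z\in\{0,1\}$, let $v^e_{yz}$ be the vector of ratings that gives $y$ to $i$, $z$ to $j$, zero to items in lower cells and one to items in higher cells. We define three indicators for the tree of user $u$:

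- $b^{e,+}_u=1$ if, run on $v^e_{10}$, it queries both twins;
- $b^{e,-}_u=1$ if, run on $v^e_{01}$, it queries both twins;
- $a^e_u=1$ if, run on $v^e_{yz}$, it queries at least one twin.

The last condition does not depend on $(y,z)$, since the four runs agree until a twin is queried. In particular, $b^{e,\pm}_u\le a^e_u$.

**Lemma 1.** *For every user, summing over twin pairs, $\sum_e(b^{e,+}_u+b^{e,-}_u)\le2L$ and $\sum_ea^e_u\le4L$.*

Let $A^e_t$ and $B^{e,\pm}_t$ be the sums of these indicators over $u\le t$. The **effort** spent on $e$ is
$$C^e_t\triangleq\tfrac12\big(B^{e,+}_t+B^{e,-}_t\big)+A^e_t/\ell .$$
It increases by at most $2$ per user. By Lemma 1,
$$\sum_eC^e_t\le(1+4/\ell)\,Lt.\tag{3}$$

**Planting a pair.** For $|\delta|\le h/\ell$, define a law $\mathbb Q_\delta$, with expectation $\mathbb E_\delta$, as follows.

1. Choose a pair $e=(i,j)$ uniformly.
2. Among the points at distance at least $h/\ell$ from all cell boundaries, choose $x$ with density proportional to $f^2$.
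3. Draw the other scores independently from $f$, conditioned to avoid the cell of $x$.
4. Set $X_i=x+\delta/2$ and $X_j=x-\delta/2$, and run the algorithm.

We drop the superscript $e$ for the planted pair.

**Lemma 2.** *Uniformly over nonnegative functions $\Phi_e$ of the scores and answers,*
$$\mathbb E\sum_{\text{twin pairs }e}\Phi_e\ \ge\ (1-o(1))\,\frac{\chi n^2}{2}\int_0^{h/\ell}\big(\mathbb E_\delta\Phi_e+\mathbb E_{-\delta}\Phi_e\big)\,d\delta .$$

Let $\mathcal F_t$ be generated by $e$, $x$, the other scores, the answers of the first $t$ users, and the indicators that their thresholds lie in the cell of $x$. The next lemma says that two close twins look like an exact tie until one user gives them different ratings.

**Lemma 3.** *Let $0<\delta\le1/(n\ell^{11})$. Let $\nu\le m$ be a stopping time such that $A_\nu\le\ell^3/\delta$ always. For every $E\in\mathcal F_\nu$,*
$$\mathbb Q_{\pm\delta}(E)\ge\mathbb E_0\big[\mathbb 1_E\,(1-\delta)^{B^\pm_\nu}\big]-O(\ell^{-3}).$$

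Let $\tau$ be the first $t\le m$ with $C_t\ge T/\ell^2$, and let $\tau=\infty$ if there is none. An algorithm that spends this much effort on a tie must also spend effort on the many pairs that resemble a tie. Together with (3), this limits how early $\tau$ can be.

**Lemma 4.** *There is $\gamma=o(1)$ such that $\mathbb Q_0(\tau\le t)\le t/m_0+\gamma$ for all $t\in[0,m]$.*

**Lemma 5.** *Let $Z\triangleq2T/\ell+(m-\tau)_+$. The error is at least $(1-o(1))\chi n^2\,\mathbb E_0[1/Z]-o(F)$.*

*Proof of the lower bound in Theorem 1.* Fix $\varepsilon\in(0,1)$ and suppose that $m\le(1-\varepsilon)m^*$. Let $\xi$ be uniform on $[0,1]$. By Lemma 4, $(m-\tau)_+$ is stochastically dominated by $(m-m_0\xi+\gamma m_0)_+$. For large $n$, it follows that
$$\mathbb E_0[1/Z]\ge\int_0^1\frac{dy}{2T/\ell+(g(y)-\varepsilon m^*/2)_+}.$$

Suppose first that $g(1)\ge\varepsilon m^*/4$. Since $T\le m^*$ and $g\le m^*$, the denominator is at most $(1-\varepsilon/2+o(1))g(y)$, uniformly in $y$. By Lemma 5 and (2), the error is at least $(1-o(1))F/(1-\varepsilon/2)$.

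Otherwise, $g(y)\le\varepsilon m^*/2$ for all $y\ge1-\varepsilon/4$. The integral is then at least $\varepsilon\ell/(8T)$, and the error is $\Omega(\varepsilon\ell F)$.

In both cases the error exceeds $F$ for large $n$. ∎

## 4 Upper Bound on the Number of Users

For a pair $e=(i,j)$, let $\Delta_e\triangleq|X_i-X_j|$. A user **tests** $e$ if both items get rated whenever the threshold lies between their scores. When it does, the test **succeeds** and $e$ is **resolved**. Given the scores, this has probability $\Delta_e$.

An order $\pi$ is **$w$-accurate** if $|\pi(i)-\sigma^*(i)|\le w$ for all $i$. Given $\pi$ and an integer $w\ge1$, a **candidate** is a pair whose positions in $\pi$ differ by at most $2w$. A $w$-accurate order is correct on all other pairs. Two distinct candidates **conflict** if an item of one is within $5w$ positions of an item of the other. There are at most $2wn$ candidates, each item is in at most $4w$ of them, and each candidate has $O(w^2)$ conflicts.

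The lemmas of this section are proved in Appendix B.

**Lemma 6.** *If $\pi$ is $w$-accurate, one user can test any set of at most $L$ pairwise non-conflicting candidates with at most $k$ ratings. The score intervals of these candidates are disjoint.*

Our algorithm, `TPS` (Threshold Pair Scheduling), has three phases. `COARSE` finds an $O(\ell^4)$-accurate order. `PRUNE` removes the easy candidates. `FINISH` works through the rest in a fixed order, so that a hard pair found early keeps being tested while later pairs are processed.

Let $e_1,\dots,e_N$ list all $N=\binom n2$ pairs in lexicographic order of their labels. Set $t_0\triangleq\lceil n\ell^{14}\rceil$ and $t_1\triangleq\lceil T\sqrt{\ln\ell}\,\rceil$.

**Algorithm 1: `TPS`$(n,k,F,m)$.**

1. Let $\pi$ be any order and $w\leftarrow2^{\lceil\log_2n\rceil}$.
2. `COARSE`. While $w\ge2\ell^4$:
   - Draw new pivots, choosing each item independently with probability $\ell^2/w$.
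   - Run `RESOLVE`(candidates containing a pivot, $\lceil\ell^2n/w\rceil$).
   - For each item, count the pivots that precede it by more than $2w$ positions or that this call showed to be below it.
   - Let $\pi$ sort the items by these counts, and halve $w$.
3. `PRUNE`. Run `RESOLVE`(all candidates, $t_0$).
4. `FINISH`. Run `RESOLVE`(candidates left unresolved by `PRUNE`, $t_1$), stopping after user $m$ at the latest.
5. Order the non-candidates by $\pi$ and the resolved candidates by their tests. Complete the order using Lemma 7.

If the $m$ users run out before `FINISH`, the algorithm returns any order.

**Algorithm 2: `RESOLVE`$(\mathcal P,t)$.** A pair of $\mathcal P$ is **live** until this call has resolved it or tested it $t$ times. While some pair is live:

1. Scan the live pairs in lexicographic order. Select each one that conflicts with none already selected, stopping once $L$ are selected.
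2. Test the selected pairs on a new user.

**Lemma 7.** *Suppose that the correct order of all pairs outside a set $U$ is known. Let $U'$ consist of the pairs of $U$ that share an item with another pair of $U$. One can output a random order whose expected footrule distance to $\sigma^*$ is at most $|U|+|U'|$.*

**Lemma 8.** *In any initial part of a call `RESOLVE`$(\mathcal P,t)$, let $V_e$ be the number of tests of $e$. The number of users who find $e$ live and do not test it is at most*
$$\frac1L\sum_{e'\text{ before }e}V_{e'}+\sum_{e'\text{ conflicting with }e}V_{e'} .$$
*If each pair has at most $D$ conflicts in $\mathcal P$, this part uses at most $\frac1L\sum_eV_e+(D+1)t$ users.*

**Lemma 9.** *With probability $1-n^{-\omega(1)}$, the following event $\mathcal S$ holds. `COARSE` uses $o(m^*)$ users and ends with a $w$-accurate order, where $\ell^4\le w<2\ell^4$. Moreover, the scores in any two conflicting candidates of this order lie within $O(\ell^4/n)$ of each other.*

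On $\mathcal S$, let $G_e$ be the number of failed tests of $e$ in `PRUNE` and `FINISH` together. Off $\mathcal S$, set $G_e=0$. Call $e$ **blocked** if $G_e\ge t_0$ and some conflicting $e'$ has $G_{e'}\ge T/\ell^9$.

**Lemma 10.** *For every pair $e$ and every $s>0$, $\mathbb P(G_e\ge s)\le2\chi/s$. The expected number of blocked pairs is $o(F)$.*

**Lemma 11.** *With probability $1-O(n^{-3})$, we have $\sum_e\min(G_e,t_0)=o(Lm_0)$ and, uniformly in $r\le N$,*
$$\sum_{s\le r}G_{e_s}\le\big(r/N+o(1)\big)Lm_0 .$$

*Proof of the upper bound in Theorem 1.* Fix $\varepsilon\in(0,1)$ and take $m=\lceil(1+2\varepsilon)m^*\rceil$. The footrule is at most $n^2$, so failure of the events in Lemmas 9 and 11 contributes $o(F)$ to the error. Assume that both events hold.

By Lemmas 8 and 11, the number of users in `PRUNE` is at most
$$\frac{o(Lm_0)+2wn}{L}+O(\ell^8t_0)=o(m^*).$$
Thus $m-o(m^*)$ users remain for `FINISH`.

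Let $U$ be the set of candidates that are unresolved at the end. Split it into the unblocked pairs $U_1$ and the blocked pairs $U_2$. Every pair that enters `FINISH` has failed $t_0\ge1$ tests, so $V_e\le G_e$ in that call.

Suppose that $e_{r+1}\in U_1$. Either it was tested $t_1$ times in `FINISH`, or it stayed live until the users ran out. In the second case, Lemmas 8 and 11 show that its number of tests is at least
$$m-o(m^*)-(r/N+o(1))m_0-O(\ell^8)\,T/\ell^9\ \ge\ g(r/N)+\varepsilon m^* .$$
Hence $G_{e_{r+1}}\ge s_r\triangleq\min\{t_1,\ g(r/N)+\varepsilon m^*\}$. The function $g$ is decreasing and at most $m^*$. Lemma 10 and (2) therefore bound the expected size of $U_1$, on our two events, by
$$\sum_{r=0}^{N-1}\frac{2\chi}{s_r}\le\frac{\chi n^2}{t_1}+\frac{\chi n^2}{1+\varepsilon}\int_0^1\frac{dy}{g(y)}=o(F)+\frac{F}{1+\varepsilon}.$$

Since $s_r\ge T/\ell^9$, any other pair of $U$ that shares an item with a pair of $U_1$ is blocked. So the pairs of $U_1$ are disjoint, each pair of $U_2$ meets at most two of them, and $|U'|\le3|U_2|$. Lemma 7 gives an expected footrule of at most $|U_1|+4|U_2|$. By Lemma 10, the error is at most $F/(1+\varepsilon)+o(F)$, which is below $F$ for large $n$. ∎

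## 5 Discussion and Related Work

The closest work is Villemaud et al. (2025). The model, the divergence $\chi$, the quadratic law for uncapped users and the use of binary search to locate a threshold are theirs. They also remark that random queries are inefficient. Theorem 2 quantifies this, and its proof shows that no passive design is asymptotically better than random queries.

Comparing items with thresholds is an instance of bipartite sorting, for which Goswami and Jacob (2024) give a nearly instance-optimal algorithm. They count comparisons and do not limit how often an element is used. Garg and Johari (2019) and Shan et al. (2026) let the platform design the rating scale. The latter find that $k$ adaptive ratings of an item are worth $2^k-1$ non-adaptive ones. This resembles the gap between our two capacities, although their thresholds are chosen and known.

Heckel et al. (2019) and Saad et al. (2023b) characterize active ranking from independent noisy observations up to logarithmic factors. Saad et al. (2023a) show that querying several correlated arms in one round speeds up best-arm identification. A pair test uses the same effect. Our lower bound concerns the further question of how to share one round among many pairs.

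Several of our tools are classical. Lemma 3 is a change of measure in the tradition of Lai and Robbins (1985). Lemma 8 is the list-scheduling argument of Graham (1966), and the random pivots follow Frazer and McKellar (1970). Lemma 11 counts disjoint tuples as in Erdős and Tetali (1990).

**Main takeaways.** For constant error, the quadratic law holds down to $\log_2\ln n-O(1)$ interactive ratings per user and fails below that. Well below this point, each additional rating per user halves the number of users, and tolerating a larger constant error saves nothing to first order.

**Limitations.** We do not treat noisy ratings, returning users, $k=1$, or target errors outside (1). The lower-order terms vanish slowly, and `TPS` uses large powers of $\ln n$. It serves to prove tightness, and we make no claim about its performance at practical sizes.

## Appendix A: Proofs for the Lower Bound

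**Proof of Lemma 1.** Twin pairs are disjoint. A slate therefore contains at most $L$ of them and meets at most $k\le3L$ of them.

An interactive tree has $2^k-1<4L$ query nodes, which bounds $\sum_ea^e_u$. Now collect the vectors $v^e_{10}$ with $b^{e,+}_u=1$ and the vectors $v^e_{01}$ with $b^{e,-}_u=1$. We claim that they reach distinct nodes on the last query level, which has $2^{k-1}=2L$ nodes.

Two vectors that reach the same such node are asked about the same $k$ items and differ on at most one of them. These items include the twin pairs of both vectors. If the vectors come from the same pair, they differ on both of its items. If they come from different pairs, each is constant on the other's pair, so they differ on one item of each pair. Both cases are contradictory. ∎

**Proof of Lemma 2.** For each of the $\binom n2$ pairs, change variables from $(X_i,X_j)$ to $(x,\delta)$, with Jacobian one. Keep only the values allowed in the definition of $\mathbb Q_\delta$, for which both scores lie in the cell of $x$.

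Since $f$ is continuous and positive, $f(x+\delta/2)f(x-\delta/2)\ge(1-o(1))f(x)^2$ uniformly. The other scores avoid the cell with probability $1-O(nh)=1-o(1)$. The excluded values of $x$ have measure $2/\ell$, so $f^2$ integrates to $\chi-o(1)$ over the rest. Multiplying these factors gives the claim. ∎

**Proof of Lemma 3.** By symmetry, consider $+\delta$. The law of $\mathcal F_0$ does not depend on $\delta$, so we condition on it. Write the cell as $[x-\alpha,x+\beta]$, where $\alpha,\beta\ge h/\ell$.

The observation of user $u$ consists of the answers and the indicator that $Y_u$ is in the cell. For an observation that is possible under $\mathbb Q_0$, let $R_u$ be the ratio of its conditional probabilities under $\mathbb Q_\delta$ and $\mathbb Q_0$, given $\mathcal F_{u-1}$. Note that $a_u$ and $b^+_u$ are $\mathcal F_{u-1}$-measurable. We have $R_u=1$ if $Y_u$ is outside the cell or if $a_u=0$.

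Suppose that $a_u=1$. Under $\mathbb Q_0$, thresholds in the cell produce $v_{11}$ and $v_{00}$ with probabilities $\alpha$ and $\beta$, and these vectors give different observations. Under $\mathbb Q_\delta$, they produce $v_{11}$, $v_{00}$ and $v_{10}$ with probabilities $\alpha-\delta/2$, $\beta-\delta/2$ and $\delta$. The vector $v_{10}$ gives a third observation if $b^+_u=1$, and one of the first two otherwise. In either case, each of the first two probabilities changes by exactly $\delta/2$. Hence
$$\mathbb E_0[R_u\mid\mathcal F_{u-1}]=(1-\delta)^{b^+_u},\qquad \mathbb E_0[(R_u-1)^2\mid\mathcal F_{u-1}]=a_u\frac{\delta^2}{4}\Big(\frac1\alpha+\frac1\beta\Big)\le a_u\frac{\delta^2\ell}{2h}.$$

Thus $W_t\triangleq(1-\delta)^{-B^+_t}\prod_{u\le t}R_u$ is a $\mathbb Q_0$-martingale with mean one. Its $u$-th factor has conditional second moment at most $1+a_u\delta^2\ell/h$, so $W_t^2\exp(-A_t\delta^2\ell/h)$ is a supermartingale. By optional stopping,
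$$\mathbb E_0W_\nu^2\le\exp(\ell^4\delta/h)=1+O(\ell^{-6}),$$
and so $\mathbb E_0|W_\nu-1|=O(\ell^{-3})$. Keeping only the histories that are possible under $\mathbb Q_0$, we obtain
$$\mathbb Q_\delta(E)\ge\mathbb E_0\big[\mathbb 1_E(1-\delta)^{B^+_\nu}W_\nu\big]\ge\mathbb E_0\big[\mathbb 1_E(1-\delta)^{B^+_\nu}\big]-O(\ell^{-3}).\qquad∎$$

**Proof of Lemma 4.** We may take $t$ to be an integer. Put $p\triangleq\mathbb Q_0(\tau\le t)$. Fix $s\in[n\ell^{12},T/\ell^2]$ and $0<\delta\le\ell/s$. Let $\nu$ be the smaller of $t$ and the first time the effort reaches $s$. Then $C_\nu\le s+2$, so $A_\nu\le\ell(s+2)\le\ell^3/\delta$. By the AM–GM inequality,
$$(1-\delta)^{B^+_\nu}+(1-\delta)^{B^-_\nu}\ge2(1-\delta)^{s+2}.$$
The event $E=\{C_t\ge s\}$ belongs to $\mathcal F_\nu$ and contains $\{\tau\le t\}$. Lemma 3 gives
$$\mathbb Q_\delta(E)+\mathbb Q_{-\delta}(E)\ge2p(1-\delta)^{s+2}-O(\ell^{-3}).$$

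Integrate over $\delta\in(0,\ell/s]$ and apply Lemma 2. Uniformly in $s$ and $t$,
$$\mathbb E\,\#\{\text{twin pairs }e:\ C^e_t\ge s\}\ge(p-o(1))\,\chi n^2/s .$$
Next, integrate over $s$ and use (3):
$$(1+4/\ell)Lt\ \ge\ \mathbb E\sum_eC^e_t\ \ge\ (p-o(1))\,\chi n^2\big(\ln(n/F)-14\ln\ell\big).$$
Since $\ln(n/F)\ge c\ell$, this gives $p\le t/m_0+o(1)$. ∎

**Proof of Lemma 5.** The two items of an inverted pair contribute at least $2$ to the footrule. Twin pairs are disjoint, so the footrule is at least twice the number of inverted twin pairs. Let
$$\psi(\delta)\triangleq\mathbb Q_\delta\big(\hat\sigma(i)<\hat\sigma(j)\big)+\mathbb Q_{-\delta}\big(\hat\sigma(i)>\hat\sigma(j)\big).$$
By Lemma 2,
$$\mathbb E\,\mathrm{SF}(\hat\sigma,\sigma^*)\ge(1-o(1))\,\chi n^2\int_0^{h/\ell}\psi(\delta)\,d\delta.\tag{4}$$

Fix $0<\delta\le\ell^2/T$, which is within the range of Lemma 3. Let $\nu$ be the smaller of $m$ and the first $t$ with $A_t\ge\ell/\delta$. On the event $\{A_m<\ell/\delta\}$ we have $\nu=m$. Split this event according to the output order of $i$ and $j$, and apply Lemma 3 to each part. Since $B^\pm_m\le A_m$,
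$$\psi(\delta)\ge\mathbb E_0\big[\mathbb 1(A_m<\ell/\delta)(1-\delta)^{A_m}\big]-O(\ell^{-3})\ge\mathbb E_0(1-\delta)^{A_m}-O(\ell^{-3}).$$
The last step uses $(1-\delta)^{\ell/\delta}\le1/n$.

By the definition of $\tau$, we have $A_m\le\ell(T/\ell^2+2)+(m-\tau)_+\le Z-1$. Since $Z\ge2T/\ell$,
$$\int_0^{\ell^2/T}(1-\delta)^{Z-1}d\delta\ge\frac{1-e^{-2\ell}}{Z}.$$
Over the same range, the term $O(\ell^{-3})$ integrates to $o(1/T)$. Substituting in (4) proves the lemma. ∎

## Appendix B: Proofs for the `TPS` Algorithm

**Proof of Lemma 6.** Non-conflicting candidates occupy ranges of positions that are more than $5w$ apart. Between two consecutive ranges, choose a separator item more than $2w$ positions from both. By accuracy, its score lies above both scores of the earlier pair and below both scores of the later pair. In particular, the score intervals are disjoint.

A slate simply contains all the selected items, of which there are at most $2L\le k$. An interactive algorithm runs binary search on the at most $2^{k-2}-1$ separators. After at most $k-2$ ratings, only one selected pair can still have the threshold between its scores. The last two ratings go to that pair. ∎

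**Proof of Lemma 7.** Sort the items by their number of predecessors in the transitive closure of the known relations, breaking ties uniformly at random. This respects all known relations, so only pairs of $U$ can be inverted.

For a pair in $U\setminus U'$, the relation of both its items to every other item is known. If some item lies between them, transitivity orders them. Otherwise they are tied, and are inverted with probability $1/2$. The expected number of inversions is thus at most $(|U|+|U'|)/2$.

An adjacent transposition changes the footrule by at most $2$, so the footrule is at most twice the number of inversions (Diaconis and Graham, 1977). ∎

**Proof of Lemma 8.** When a live pair $e$ is skipped, either $L$ earlier pairs or a conflicting pair are tested. This gives the first claim. For the second, apply the first to a pair tested by the last user. That pair was live throughout and was tested at most $t$ times. ∎

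**Proof of Lemma 9.** The $f$-mass between two scores that are $d$ ranks apart is distributed as the $d$-th smallest of $n$ uniform variables. By Chernoff bounds, it lies in $[d/(2n),2d/n]$ with probability $1-2e^{-\Omega(d)}$. The density $f$ is bounded above and below. So, with probability $1-n^{-\omega(1)}$,
$$\text{any two scores that are }d\ge\ell^2\text{ ranks apart differ by }\Theta(d/n).\tag{5}$$

Assume (5), and consider an iteration that starts from a $w$-accurate order. The following hold with probability $1-n^{-\omega(1)}$.

- Every $w$ consecutive positions of $\pi$ contain $O(\ell^2)$ pivots, and there are $O(\ell^2n/w)$ pivots in total. This follows from Chernoff bounds.
- Every $w/4$ consecutive true ranks contain a pivot. Each such window has none with probability at most $e^{-\ell^2/4}$.
- The call resolves all of its pairs that are at least $w/4$ ranks apart. By (5), each stays unresolved with probability $e^{-\Omega(\ell^2)}$.

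Suppose that $\sigma^*(j)-\sigma^*(i)\ge w/2$. Choose a pivot with rank in $(\sigma^*(i),\sigma^*(i)+w/4]$. This pivot and all pivots below it are counted for $j$, whereas only pivots below $i$ are counted for $i$. So $j$ has the larger count. The new order inverts only pairs that are fewer than $w/2$ ranks apart, and is therefore $(w/2)$-accurate.

The call has $O(n\ell^2)$ pairs, each with $O(w\ell^2)$ conflicts. By Lemma 8, it uses $O(\ell^4n^2/(wL)+\ell^4n)$ users. The sum over all iterations is $O(n^2/L+\ell^5n)=o(m^*)$.

In the final order, the items of two conflicting candidates are $O(\ell^4)$ ranks apart. The last claim follows from (5). ∎

**Proof of Lemma 10.** We first show that, for any fixed set of pairs $\mathcal A$ and any $s_e>0$,
$$\mathbb P\big(G_e\ge s_e\text{ for all }e\in\mathcal A\mid X_1,\dots,X_n\big)\le\exp\Big(-\sum_{e\in\mathcal A}s_e\Delta_e\Big).\tag{6}$$
Condition also on the run of `COARSE`, and assume $\mathcal S$. Start a process at $1$. At each of the first $\lceil s_e\rceil$ tests of a pair $e\in\mathcal A$, multiply it by $\exp(\Delta_e)$ if the test fails and by $0$ if it succeeds.

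The pairs tested by one user have disjoint score intervals. That user's factor therefore has conditional mean $(1-z)\exp(z)\le1$, where $z$ is the sum of the relevant gaps. So the process is a nonnegative supermartingale. On the event in (6), it ends at $\exp(\sum_es_e\Delta_e)$ or more, and Markov's inequality gives (6).

By Cauchy–Schwarz, the density of $X_i-X_j$ is at most $\int f^2=\chi$. Also, $f$ is bounded. For $e=(i,j)$, these facts give
$$\mathbb E\exp(-s\Delta_e)\le2\chi/s,\qquad\mathbb E[\exp(-s\Delta_e)\mid X_i]=O(1/s).\tag{7}$$
This proves the first claim.

For the second, put $t_2\triangleq T/\ell^9$ and sum over the choices of $(e,e')$ that could make $e$ blocked. There are $O(n^3)$ choices that share an item. By (6) and (7), each has probability $O(1/(t_0t_2))$.

There are $O(n^4)$ disjoint choices. On $\mathcal S$, a conflict forces their first items to have scores within $O(\ell^4/n)$. Conditioning on these two scores, (6) and (7) give probability $O(\ell^4/(nt_0t_2))$ for each choice. The total is $O(\ell^4n^3/(t_0t_2))=O(F/\ell)$. ∎

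**Proof of Lemma 11.** For integers $r\le N$ and $t\ge1$, let $H_{r,t}$ be the graph on the items whose edges are the pairs $e_s$ with $s\le r$ and $G_{e_s}\ge t$. Write $|H_{r,t}|$ for its number of edges. Since $G_e\le t_0+t_1\le2t_1$,
$$\sum_{s\le r}G_{e_s}=\sum_{t\le2t_1}|H_{r,t}|.$$

Let $\mu\triangleq2\chi r/t$. Disjoint pairs have independent gaps. By (6) and (7), the expected number of ordered $p$-tuples of disjoint edges of $H_{r,t}$ is at most $\mu^p$. A graph with maximum degree at most $d$ and at least $z+2dp$ edges has at least $z^p$ such tuples, because each chosen edge rules out at most $2d$ edges. Markov's inequality gives
$$\mathbb P\big(H_{r,t}\text{ has maximum degree}\le d\text{ and }|H_{r,t}|\ge z+2dp\big)\le(\mu/z)^p.\tag{8}$$

The degree is always $O(\ell^4)$. Apply (8) with $z=(1+1/\ell)\mu$ and $p=\lceil\ell^3\rceil$, and take a union bound. With probability $1-n^{-\omega(1)}$, for all $r$ and $t$,
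$$|H_{r,t}|\le(1+1/\ell)\,2\chi r/t+O(\ell^7).\tag{9}$$

For $t>t_3\triangleq n^2/\ell^7$ we need a smaller additive term. By (6) and (7), the probability that some item lies in five pairs with $G_e\ge t_3$ is $O(n^6/t_3^5)=O(n^{-3})$. Apply (8) with $r=N$, $d=4$, $z=\sqrt\ell\,\mu$ and $p=\lceil20\ell/\ln\ell\rceil$, so that $(\mu/z)^p\le n^{-10}$. With probability $1-O(n^{-3})$, for all $t>t_3$,
$$|H_{N,t}|\le\sqrt\ell\,\chi n^2/t+O(\ell/\ln\ell).\tag{10}$$

We now sum $|H_{r,t}|$ over three ranges of $t$.

- For $t\le n/\ell^4$, there are $O(n\ell^4)$ candidates, so the sum is $O(n^2)$.
- For $n/\ell^4<t\le\min(t_3,2t_1)$, inequality (9) bounds the sum by $2\chi r\ln(n/F)+O(n^2\ln\ell)$.
- For $t_3<t\le2t_1$, we use (10) and $t_1=O(n^2\sqrt{\ln\ell})$. The sum is $O(n^2\sqrt\ell\ln\ell+n^2\ell/\sqrt{\ln\ell})$.

The main term satisfies $2\chi r\ln(n/F)\le(r/N)Lm_0$. All other terms are $o(n^2\ell)$, hence $o(Lm_0)$. This proves the second claim.

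For the first, sum only up to $t_0\le t_3$. The same bounds give $\sum_e\min(G_e,t_0)=O(n^2\ln\ell)=o(Lm_0)$. ∎

## Appendix C: Proof of Theorem 2

Let $\kappa\triangleq k(k-1)/(n(n-1))$ and fix $\varepsilon\in(0,1)$.

**Upper bound.** Take $m=\lceil(1+\varepsilon)\chi T/\kappa\rceil$, and give each user an independent uniform set of $k$ items. Given the scores, one user rates both items of $e$, and rates them differently, with probability $\kappa\Delta_e$. Let $U$ be the set of pairs for which no user does so. By (7),
$$\mathbb E|U|\le\frac{\chi n^2}{\kappa m}\le\frac F{1+\varepsilon}.$$
Two pairs $e,e'$ that share an item are both in $U$ with probability at most
$$\mathbb E\exp\big(-\kappa m\max(\Delta_e,\Delta_{e'})\big)\le\mathbb E\exp\big(-\kappa m(\Delta_e+\Delta_{e'})/2\big)=O(T^{-2}).$$
Thus $\mathbb E|U'|=O(n^3/T^2)=o(F)$. By Lemma 7, the error is below $F$ for large $n$.

**Lower bound.** Suppose that $\kappa m\le(1-\varepsilon)\chi T$. We may assume that the algorithm is deterministic and that each user rates a fixed set of exactly $k$ items. We bound $\psi(\delta)$ in (4) for $0<\delta\le\ell/T$. Conditionally on $e$, $x$ and the other scores, the users are independent under both $\mathbb Q_\delta$ and $\mathbb Q_{-\delta}$.

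Consider a user $u$ who rates exactly one twin. Let $d_u$ be the distance from $x$ to the nearest of $0$, $1$ and the other scores that $u$ rates. Then $d_u\ge h/\ell\ge\delta$. Changing the sign of $\delta$ moves probability $\delta$ between two answer vectors, each of which has probability at least $d_u/2$. The chi-square divergence between the two laws is therefore at most $4\delta^2/d_u$, and so is the Kullback–Leibler divergence.

The density of $x$ and the conditional densities of the other scores are bounded. So, given $e$, the event $d_u\le y$ has probability $O(ky)$. Together with $d_u\ge h/\ell$, this shows that $1/d_u$ has conditional mean $O(k\ell)$. On average over $e$, at most $2mk/n$ users rate exactly one twin. Their total divergence thus has expectation
$$O(mk^2\ell\delta^2/n)=O(\kappa mn\ell\delta^2)=O(\ell^3n^{-c}).$$
By the inequalities of Pinsker and Jensen, their answers can be coupled to agree except with average probability $o(1/\ell)$.

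Give every other user the same threshold under both laws. Those who rate neither twin answer identically. Each of the $J_e$ users who rate both twins answers identically with probability $1-\delta$. When all answers agree, the output is wrong under one of the two laws. The mean of $J_e$ over $e$ is $\kappa m$, so Jensen's inequality gives
$$\psi(\delta)\ge(1-\delta)^{\kappa m}-o(1/\ell)\ge(1-\delta)^{(1-\varepsilon)\chi T}-o(1/\ell).$$
Integrating over $(0,\ell/T]$ in (4) shows that the error is at least $(1-o(1))F/(1-\varepsilon)$, which exceeds $F$ for large $n$. ∎
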